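\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dtv}{\mathsf{d_{TV}}}
\newcommand{\oig}{\mathsf{OIG}}
\newcommand{\erm}{\mathsf{ERM}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\err}{\mathsf{err}}
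\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\DeclareMathOperator{\Var}{Var}

\title{Relatively Smart and Stable:\\ The Exact Sample Cost of Matching a Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{relatively smart learning}, introduced by Dughmi and Pour, one supervised learner must match, on every marginal, any error guarantee that can be soundly certified from $m$ unlabeled samples. The known learners use order $m^2/\eta$ samples to do so with additive slack $\eta$. We show that the true cost is governed by the rate $\kappa$ at which the certified value can grow when the marginal is perturbed in total variation. Every certificate satisfies this condition with $\kappa=m$. For $1\le\kappa\le m$, we prove that
\[
\Theta\!\left(\frac{\kappa\, m\log(2m/\kappa)}{\eta}\right)
\]
samples are necessary and sufficient to come within $\eta$ of the certified error, with no multiplicative loss. The One-Inclusion Graph learner attains this bound. The quadratic theorem is the case $\kappa=m$, whereas for constant $\kappa$ the cost drops to $\Theta(m\log m/\eta)$. If a certificate tolerates a constant perturbation $\delta$, then $O(m\log m)$ samples match it within a factor $1+\delta$ and no additive slack. We also reduce the multiplicative loss of ERM from $128$ to the optimal value $2$, and extend the main bound to bounded losses and agnostic learning using only $m$ labels.
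\end{abstract}

\section{Introduction}
Worst-case learning bounds treat all distributions of unlabeled data alike. A learner that knows this \emph{marginal} distribution can sometimes do far better than those bounds suggest. This paper concerns the number of samples needed to obtain the same advantage without being told the marginal.

\subsection*{Smart and Relatively Smart Learning}
Learning under a known marginal was studied by Benedek and Itai~\cite{BI91}. Darnst\"adt and Simon~\cite{DS11} called a supervised learner \emph{smart} if it competes with such distribution-fixed learners on all marginals at once. Smart learners do not exist in general~\cite{DSS13}.

Dughmi and Pour~\cite{DP26a} recovered a positive result by changing the benchmark. A distribution-fixed learner is credited only with the error bound reported by a \emph{certifier}. The certifier sees $m$ unlabeled samples, and its expected report must bound the learner's error under every marginal. Their main theorem says that if error $\eps$ is certified at a marginal, then the One-Inclusion Graph (OIG) learner has error at most $e\cdot\eps+\eta$ there with $em^2/\eta$ samples. They also show that no learner achieves exponent $2-\beta$ for a constant $\beta>0$. Their sequel~\cite{DP26b} proves that Empirical Risk Minimization (ERM) has error at most $128\eps+\eta$ with $O(m^2/\eta)$ samples. It also gives a semi-supervised learner that uses $m$ labels and quadratically many unlabeled samples.

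\subsection*{From Certificates to Stable Certificates}
All of these upper bounds rest on the birthday paradox: $m$ samples do not distinguish a marginal from the uniform distribution on many more than $m^2$ of its own draws. The argument is tight because a certifier can look for repeated points. Such a certifier is very fragile, however. Moving mass $1/m$ onto one point already changes its verdict with constant probability. Since marginals are seldom known exactly, one would like a certificate to survive small errors in the marginal for which it was designed.

We measure this with one number. A certificate for $\eps$ at $\D$ is \emph{$\kappa$-stable} if its expected value at each marginal $\Q$ is at most $\eps+\kappa\,\dtv(\Q,\D)$. Soundness is left unchanged. Every certificate on $m$ samples is $m$-stable, so the parameter refines the original benchmark without excluding any part of it.

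\subsection*{Our Results}
Throughout, let
\[
\Lambda(m,\kappa)=\kappa\, m\log_2(2m/\kappa),\qquad 1\le\kappa\le m .
\]
Thus $\Lambda(m,m)=m^2$ and $\Lambda(m,1)=m\log_2(2m)$. Our main result (Theorem~\ref{thm:oig}) is that OIG with $n$ samples has error at most
\[
\eps+O\big(\Lambda(m,\kappa)/n\big)
\]
whenever $\eps$ has a $\kappa$-stable certificate on $m$ samples. The learner needs to know neither $m$ nor $\kappa$. Setting $\kappa=m$ gives the main theorem of~\cite{DP26a}, up to a constant in the sample size, with the factor $e$ replaced by $1$. For every $\kappa=o(m)$ the blowup is $o(m^2)$, and for constant $\kappa$ it is nearly linear.

Theorem~\ref{thm:lower} shows that no learner improves on the sample size $\Lambda(m,\kappa)/\eta$ by more than a constant factor. This holds simultaneously in all three parameters, and includes the logarithm. In the original model it identifies $\Theta(m^2/\eta)$ as the optimal blowup at multiplicative factor $1$. Allowing a larger constant factor does not improve the dependence on $m$ and $\kappa$.

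We obtain three further upper bounds. ERM enjoys the same sample bound with any fixed factor greater than $2$, and factor $2$ itself with $O(m/\eta^2)$ more samples (Theorem~\ref{thm:erm}). No smaller factor is possible for ERM. For certificates whose value stays below $\eps$ throughout a total variation ball, the additive slack disappears (Theorem~\ref{thm:tolerant}). Finally, the main bound holds for all bounded losses, in both the realizable and agnostic settings, with only $m$ of the samples labeled (Theorem~\ref{thm:general}).

\subsection*{Connection to Tolerant Testing}
Certifiers are close relatives of the testers in testable learning~\cite{RV23}. There, a birthday argument likewise leaves a quadratic gap in the characterization of Gollakota, Klivans and Kothari~\cite{GKK23}. Stability is a graded form of tolerance~\cite{PRR06}, which has been studied for testable learning from a computational viewpoint~\cite{GSSV24}.

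Our logarithm has the same origin as the one in the $n/\log n$ bounds for support estimation and tolerant uniformity testing~\cite{VV11,WY19}. Canonne, Jain, Kamath and Li~\cite{CJKL22} describe the transition from $\sqrt n$ to $n/\log n$ for identity testing, up to a logarithmic factor. We borrow two methods from this literature. One is matching moments of Poisson mixtures~\cite{RRSS09,VV11,WY19,CJKL22}. The other is estimating low-probability mass with polynomials, as in~\cite{WY19,FH24,Wan26}. Our use of the first method yields a replacement for the birthday argument that applies to an arbitrary marginal (Lemma~\ref{lem:resample}). We prove everything we need from both methods.

\subsection*{Roadmap}
Section~\ref{sec:model} defines stable certificates. Section~\ref{sec:upper} treats OIG and ERM, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:general} covers general losses. The appendices contain the proofs of the technical lemmas.

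\subsection*{Basic Notation}
We write $\D[Y]$ for the probability of $Y$ under $\D$, $\Delta_x$ for the point mass at $x$, and $\dtv$ for total variation distance. Also $[n]=\{1,\dots,n\}$ and $(y)_+=\max\{y,0\}$. The symbols $K,K_0,K_1,K_2$ denote absolute constants. Learners may be randomized. The lower bound uses a countable domain. On uncountable domains, the upper bounds carry the usual measurability assumptions, as in~\cite{DP26a}.

\section{Relatively Smart Learning and Stability}\label{sec:model}
Fix a domain $\X$ and a class $\H\subseteq\{0,1\}^\X$. For a marginal $\D$ and $h\in\H$, let $\D_h$ be the law of $(x,h(x))$ with $x\sim\D$. The error rate of a learner $\A$ is
\[
\eps_\A(\D,m)=\sup_{h\in\H}\ \P_{S\sim\D_h^m,\ x\sim\D}\big[\A(S)(x)\ne h(x)\big].
\]

\begin{definition}[\cite{DP26a}]
A function $\C:\X^*\to[0,1]$ is a \emph{sound certifier} for $\A$ if $\E_{T\sim\Q^m}\C(T)\ge\eps_\A(\Q,m)$ for all marginals $\Q$ and all $m$. A rate $\eps(\cdot,\cdot)$ is \emph{certifiable} if each $\D$ has a learner and a sound certifier $\C$ for it with $\E_{T\sim\D^m}\C(T)\le\eps(\D,m)$ for all $m$. A learner $\A'$ is \emph{relatively $(\alpha,\sigma)$-smart} if
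\[
\eps_{\A'}(\D,\sigma(m,\eta))\le\alpha\,\eps(\D,m)+\eta
\]
for all certifiable rates, all $\D$ and $m$, and all $\eta\in(0,1)$.
\end{definition}

\begin{definition}[Stable and tolerant certificates]
Let $1\le\kappa\le m$. A number $\eps\in[0,1]$ is \emph{$(m,\kappa)$-certifiable at $\D$} if some learner has a sound certifier $\C$ with
\begin{equation}\label{eq:stable}
\E_{T\sim\Q^m}\C(T)\le\eps+\kappa\,\dtv(\Q,\D)\qquad\text{for every marginal }\Q .
\end{equation}
It is \emph{$\delta$-tolerantly certifiable at $(\D,m)$} if instead $\E_{T\sim\Q^m}\C(T)\le\eps$ whenever $\dtv(\Q,\D)\le\delta$.
\end{definition}

The original benchmark is exactly the case $\kappa=m$.

\begin{fact}\label{fact:endpoint}
A number $\eps$ is $(m,m)$-certifiable at $\D$ if and only if some certifiable rate takes the value $\eps$ at $(\D,m)$.
\end{fact}
\begin{proof}
If $\E_{T\sim\D^m}\C(T)\le\eps$, then \eqref{eq:stable} holds with $\kappa=m$ because $\dtv(\Q^m,\D^m)\le m\,\dtv(\Q,\D)$. Conversely, \eqref{eq:stable} at $\Q=\D$ certifies the rate that equals $\eps$ at $(\D,m)$ and $1$ elsewhere.
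\end{proof}

Many certifiers have constant $\kappa$. If replacing one sample point changes $\C$ by at most $\kappa/m$, then coupling the samples coordinate by coordinate gives~\eqref{eq:stable} with $\eps=\E_{T\sim\D^m}\C(T)$. Examples with $\kappa=1$ include the fraction of points lying in a fixed bad region and the empirical VC dimension divided by $m$. Stability is a weaker requirement than this, since it constrains only expectations. For instance, a $\delta$-tolerant certificate is always stable with $\kappa=\min\{m,1/\delta\}$.

We recall what we need about the two learners. ERM returns a member of $\H$ consistent with the training data, with worst-case tie-breaking. For OIG, consider $S=(x_1,\dots,x_N)$. A \emph{transductive rule} sees $S$, a position $j$, and the labels $h(x_i)$ for $i\ne j$, and guesses $h(x_j)$. Its error is the probability of a wrong guess for uniform $j$, maximized over $h\in\H$. Let $\tr(S)$ be the least error of a randomized rule. The OIG learner of~\cite{HLW94}, with randomized orientations, attains $\tr(S)$ on every $S$. The leave-one-out argument therefore gives
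\begin{equation}\label{eq:loo}
\eps_\oig(\D,N-1)\le\E_{S\sim\D^N}\tr(S);
\end{equation}
see~\cite[Appendix A]{DP26a}. We also use the gap
\begin{equation}\label{eq:gap}
\tr(S)=0\qquad\text{or}\qquad\tr(S)\ge\frac1{2N}.
\end{equation}
Indeed, if two labelings of $S$ by $\H$ differ in exactly one position, then every rule errs at that position with probability at least $1/2$ on one of them. If there is no such pair, the hidden label is always determined.

\section{Distribution-Free Setting: OIG and ERM}\label{sec:upper}
The theorems of this section hold for every domain, class and marginal. We begin with the main one.

\begin{theorem}\label{thm:oig}
If $\eps$ is $(m,\kappa)$-certifiable at $\D$, then for every $n\ge1$,
\[
\eps_\oig(\D,n)\le\eps+\frac{K\Lambda(m,\kappa)}{n}.
\]
\end{theorem}

We sketch the idea before giving the proof in Section~\ref{pf:oig}. Draw a pool of $n$ points from $\D$, where $m\ll n\ll m^2$, and resample $m$ times from the pool. A certifier will notice about $m^2/n$ repeated pairs. Yet these involve only an $m/n$ fraction of its sample, so they can be imitated by moving a little of the mass of $\D$ onto random atoms. The imitation creates too many triples, which we offset by adding atoms to the pool, and so on. Matching the first $L$ multiplicities moves mass $O(mL/n)$ and leaves a discrepancy that decays exponentially in $L$. Stability bounds the certifier on the perturbed version of $\D$. Soundness then bounds the error of its learner on the reweighted pool, and OIG does essentially as well.

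The same comparison controls ERM.

\begin{theorem}\label{thm:erm}
If $\eps$ is $(m,\kappa)$-certifiable at $\D$, then for every $n\ge1$ and $\gamma\in(0,1]$,
\[
\eps_\erm(\D,n)\le2(1+\gamma)\,\eps+K\,\frac{\Lambda(m,\kappa)+m/\gamma}{n}.
\]
\end{theorem}

The factor $2$ cannot be lowered. For the class of all functions on $\mathbb N$, random guessing has the sound constant certifier $1/2$. For each $n$, the error of ERM tends to $1$ on uniform distributions of growing support.

Fact~\ref{fact:endpoint} translates both theorems into the original model. For ERM we take $\gamma=\eta/4$.

\begin{corollary}\label{cor:original}
OIG is relatively $(1,O(m^2/\eta))$-smart, and ERM is relatively $(2,O(m^2/\eta+m/\eta^2))$-smart.
\end{corollary}

This endpoint can also be reached by sharpening the birthday arguments of~\cite{DP26a,DP26b}. The new comparison is needed for smaller $\kappa$. Its exponentially small discrepancy also lets us remove the additive term for tolerant certificates.

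\begin{theorem}\label{thm:tolerant}
Let $\delta\in(0,1/2]$, and let $\eps$ be $\delta$-tolerantly certifiable at $(\D,m)$. If $n\ge2$ and
\[
n\ge K\left(\frac{m\log_2 n}{\delta}+\frac{(\log_2 n)^2}{\delta^2}\right),
\]
then $\eps_\oig(\D,n)\le(1+\delta)\,\eps$.
\end{theorem}

For constant $\delta$, this requires $O(m\log 2m)$ samples, however small $\eps$ is.

\subsection{Resampling with Matched Collisions}
A \emph{weight vector} is a finite sequence $w$ of nonnegative numbers with sum $|w|\le1$. A \emph{draw} from $w$ equals $i$ with probability $w_i$, and equals a symbol $*$ with probability $1-|w|$. The \emph{pattern} of independent draws $I_1,\dots,I_m$ is the partition of $[m]$ in which distinct $j,j'$ share a part exactly when $I_j=I_{j'}\ne*$. When the weight vector is random, the draws are independent conditionally on it.

Given i.i.d.\ points $X_1,X_2,\ldots\sim\D$, independent of $w$, define
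\[
\Q_w=(1-|w|)\,\D+\sum_i w_i\Delta_{X_i}.
\]
Then $\dtv(\Q_w,\D)\le|w|$. Averaged over the $X_i$, a sample from $\Q_w^m$ is obtained by drawing a pattern from $w$ and giving each part an independent point from $\D$. Hence its law depends on $w$ only through the law of the pattern.

\begin{lemma}[Resampling]\label{lem:resample}
Let $K_0=10^5$, and let $m,N,L$ be positive integers with $\rho:=mL/N\le1/K_0$. There are random weight vectors $V$ and $W=(W_1,\dots,W_N)$ with $|W|=1$, and a random integer $B$, with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The patterns of $m$ draws from $V$ and from $W$ have laws within total variation distance
\[
\zeta:=K_0\big(m\rho\,2^{-L}+e^{-N/K_0}\big).
\]
\item $\E|V|\le K_0\rho$, and $\P[|V|>\delta]\le2\exp\big(m(K_0\rho-\delta)\big)$ for all $\delta>0$.
\item Always $N/8\le B\le N$ and $W_1=\dots=W_B$. Moreover, $\E[1-BW_1]\le K_0\rho$.
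\item Draws $I_0,\dots,I_m$ from $W$ satisfy $\P[I_0\in\{I_1,\dots,I_m\}]\le K_0\rho$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:resample}. The lemma says that $\Q_V$ is a small perturbation of $\D$, that $\Q_W$ is nearly uniform on a constant fraction of the pool, and that $m$ samples barely distinguish the two. The laws of $V$ and $W$ do not depend on $\D$.

\begin{lemma}\label{lem:transfer}
Suppose $\C:\X^*\to[0,1]$ satisfies~\eqref{eq:stable}. Set $L=\lceil\log_2(2m/\kappa)\rceil$ and assume $\rho=mL/N\le1/K_0$. Then
\[
\E\,\E_{T\sim\Q_W^m}\C(T)\le\eps+K_1\kappa\rho ,
\]
where the outer expectation is over $W$ and the $X_i$.
\end{lemma}
\begin{proof}
By (i), replacing $W$ with $V$ changes the left side by at most $\zeta$. By stability and (ii), the resulting quantity is at most $\eps+K_0\kappa\rho$. Finally, $m2^{-L}\le\kappa$ and $e^{-N/K_0}\le K_0/N\le K_0\rho$, so $\zeta\le2K_0^2\kappa\rho$.
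\end{proof}

For this choice of $L$ we have $\kappa\rho\le2\Lambda(m,\kappa)/N$. If $\rho>1/K_0$, then $2K_0\Lambda(m,\kappa)/N>1$ and our additive bounds are trivial. We therefore assume $\rho\le1/K_0$ whenever we apply Lemma~\ref{lem:transfer}.

\subsection{Formal Proof of Theorem~\ref{thm:oig}}\label{pf:oig}
The following lemma is a weighted form of the reduction to transductive learning used in~\cite[Section 3]{DP26a}. Because only $m$ draws are made, it loses a factor close to $1$.

\begin{lemma}\label{lem:transductive}
Let $\C$ be sound for $\A$, and fix $S=(x_1,\dots,x_N)$. Let $I_0,\dots,I_m$ be draws from a random probability vector $W$ on $[N]$, and suppose $p:=\P[I_0\in\{I_1,\dots,I_m\}]<1$. Let $\pi$ be an independent uniform permutation of $[N]$, and let $T=(x_{\pi(I_1)},\dots,x_{\pi(I_m)})$. Then
\[
(1-p)\,\tr(S)\le\E\,\C(T).
\]
\end{lemma}
\begin{proof}
Let $E$ be the event $I_0\notin\{I_1,\dots,I_m\}$. Conditionally on $E$, the position $\pi(I_0)$ is uniform. Define a transductive rule as follows. For test position $j$, generate $(W,I_0,\dots,I_m,\pi)$ conditionally on $E$ and $\pi(I_0)=j$. Train $\A$ on $T$, whose labels are all available, and predict at $x_j$.

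For a target $h$, the error of this rule is the probability, conditioned on $E$, that $\A$ trained on $T$ errs at $x_{\pi(I_0)}$. This is at most $1/(1-p)$ times the unconditional probability. Given $W$ and $\pi$, the points of $T$ and the point $x_{\pi(I_0)}$ are i.i.d.\ from $\sum_iW_i\Delta_{x_{\pi(i)}}$. Soundness for that marginal bounds the unconditional probability by $\E\,\C(T)$, for every $h$.
\end{proof}

Now let $\A$ and $\C$ witness that $\eps$ is $(m,\kappa)$-certifiable at $\D$. Take $N=n+1$ and $W$ as in Lemma~\ref{lem:transfer}. When $S\sim\D^N$, the sequence $T$ in Lemma~\ref{lem:transductive} is distributed as a sample from $\Q_W^m$. Using~\eqref{eq:loo}, $\tr(S)\le1$, and Lemma~\ref{lem:resample}(iv), we conclude that
\[
\eps_\oig(\D,n)\le\E\,\tr(S)\le\E\,\C(T)+p\le\eps+K_1\kappa\rho+K_0\rho\le\eps+\frac{K\Lambda(m,\kappa)}{n}.
\tag*{\qed}
\]

\subsection{Formal Proof of Theorem~\ref{thm:erm}}
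As in~\cite{DP26b}, we combine double sampling with the observation that $m$ labels can produce only $2^m$ predictors. We compare with these predictors directly, which avoids the constant factors lost in passing through a packing and a cover.

Let $\A$ and $\C$ witness the certificate, and fix the target $h$. Let $R(k)$ be the expectation, over $k$ samples, of the supremum of $\D[g\ne h]$ over consistent $g\in\H$. This is nonincreasing in $k$, and it suffices to bound $R(n)$.

Take $N=n$ and $(W,B)$ as in Lemma~\ref{lem:transfer}. Until the last step, all expectations are conditional on $(W,B)$. Put $k=\lfloor B/2\rfloor\ge n/20$. Let $g\in\H$ be any hypothesis that is chosen as a function of $X_1,\dots,X_k$ and agrees with $h$ on these points. Write $d_1(\cdot,\cdot)$ for the number of disagreements of two functions on $X_1,\dots,X_k$, and $d_2(\cdot,\cdot)$ for the number on $X_{k+1},\dots,X_{2k}$.

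Draw $I_1,\dots,I_m$ from $W$, and draw a random seed for $\A$. For $y\in\{0,1\}^m$, let $f_y$ be the output of $\A$ on $((X_{I_j},y_j))_{j\le m}$ with this seed. Let $f=f_y$ for $y=(g(X_{I_j}))_{j\le m}$. Given the pool, $g$ is a fixed member of $\H$, so
\begin{equation}\label{eq:fg}
\E\,\Q_W[f\ne g]\le\E\,\eps_\A(\Q_W,m).
\end{equation}
Define $\Xi=\max_y\{d_2(f_y,h)-(1+\gamma)d_1(f_y,h)\}$. Since $d_1(f,h)=d_1(f,g)$,
\begin{equation}\label{eq:triangle}
d_2(g,h)\le d_2(f,g)+d_2(f,h)\le(1+\gamma)\big(d_1(f,g)+d_2(f,g)\big)+\Xi .
\end{equation}
The measure $\Q_W$ dominates $2kW_1$ times the uniform distribution on the first $2k$ pool positions. Also $2k\ge B-1$ and $W_1\le8/n$. Hence
\begin{equation}\label{eq:dominate}
\frac{d_1(f,g)+d_2(f,g)}{2k}\le\Q_W[f\ne g]+1-2kW_1\le\Q_W[f\ne g]+(1-BW_1)+\frac8n .
\end{equation}

To bound $\Xi$, condition also on the seed, the indices $I_j$, and the points $X_{I_j}$. This fixes every $f_y$. At most $m$ of the index pairs $(i,i+k)$ contain some $I_j$, and together they contribute at most $m$. The points in the other pairs are i.i.d.\ from $\D$. Fix $y$, and put $v=\D[f_y\ne h]$ and $s=\gamma/3$. The contribution of each other pair has moment generating function at $s$ equal to
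\[
\big(1+v(e^s-1)\big)\big(1+v(e^{-(1+\gamma)s}-1)\big)\le\exp\big(v(3s^2-\gamma s)\big)=1 .
\]
Here we used $e^s\le1+s+s^2$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Jensen's inequality and a sum over the $2^m$ choices of $y$ give $\E\,\Xi\le m+s^{-1}\ln2^m\le4m/\gamma$.

Since $\E\,d_2(g,h)=k\,\E\,\D[g\ne h]$ and the choice of $g$ was arbitrary, \eqref{eq:fg}--\eqref{eq:dominate} yield
\[
R(n)\le R(k)\le2(1+\gamma)\Big(\E\,\eps_\A(\Q_W,m)+(1-BW_1)+\frac8n\Big)+\frac{80m}{\gamma n}.
\]
Averaging over $(W,B)$ and applying soundness, Lemma~\ref{lem:transfer} and Lemma~\ref{lem:resample}(iii) finishes the proof.\hfill\qed

\subsection{Formal Proof of Theorem~\ref{thm:tolerant}}
We make the resampling error much smaller than the gap in~\eqref{eq:gap}, and absorb it separately on each pool. Set
\[
N=n+1,\qquad L=\lceil4\log_2N\rceil,\qquad m'=\Big\lfloor\frac{\delta N}{4K_0L}\Big\rfloor .
\]
For $K$ large enough, the assumption on $n$ ensures that
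\[
m'\ge m,\qquad \delta m'\ge4\ln N,\qquad K_0e^{-N/K_0}\le N^{-3},\qquad 8/N^2\le\delta/4 .
\]
Apply Lemma~\ref{lem:resample} with $m'$ in place of $m$, so that $K_0\rho\le\delta/4$. Keep only the first $m$ draws. Properties (i) and (iv) persist, and in particular $p\le\delta/4$.

Couple the two experiments so that their patterns agree with probability at least $1-\zeta$. Let $F$ be the event that the patterns agree and $|V|\le\delta$. By (i) and (ii),
\[
\P[F^c]\le N^{-3}+K_0e^{-N/K_0}+2e^{-3\delta m'/4}\le4N^{-3}.
\]
Take $S\sim\D^N$ and $\pi$ independent of this coupling. Let $\C$ be the tolerant certifier, form $T$ as in Lemma~\ref{lem:transductive}, and set $G(S)=\E[\C(T)\id_F\mid S]\ge0$. That lemma gives
\[
(1-\delta/4)\,\tr(S)\le G(S)+4N^{-3}.
\]
If $\tr(S)>0$, then~\eqref{eq:gap} implies $4N^{-3}\le8N^{-2}\,\tr(S)\le(\delta/4)\,\tr(S)$. Therefore $(1-\delta/2)\,\tr(S)\le G(S)$, and this also holds when $\tr(S)=0$.

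Given the coupling, $T$ assigns independent points from $\D$ to the parts of the $W$-pattern. On $F$ this is also the $V$-pattern. Since $\C\ge0$,
\[
\E\,G(S)\le\E\Big[\id[|V|\le\delta]\ \E_{T\sim\Q_V^m}\C(T)\Big]\le\eps,
\]
where the last step is tolerance. By~\eqref{eq:loo}, $\eps_\oig(\D,n)\le\eps/(1-\delta/2)\le(1+\delta)\eps$.\hfill\qed

\section{Distribution-Free Setting: A Matching Impossibility}\label{sec:lower}
We next show that no learner improves on Theorem~\ref{thm:oig}.

\begin{theorem}\label{thm:lower}
There are a class on a countable domain, an absolute constant $c>0$, and constants $c_\alpha>0$ for $\alpha\ge1$, such that every learner $\A'$ satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item Let $m\ge48$ and $1\le\kappa\le m$. Let $\gamma,\eta\ge0$ with $0<\gamma+\eta\le c$. If $1\le n\le c\,\Lambda(m,\kappa)/(\gamma+\eta)$, then some $\eps$ is $(m,\kappa)$-certifiable at some $\D$ while
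\[
\eps_{\A'}(\D,n)>(1+\gamma)\,\eps+\eta .
\]
\item Let $1/c_\alpha\le\kappa\le m$. If $1\le n\le c_\alpha\Lambda(m,\kappa)$, then some $\eps$ is $(m,\kappa)$-certifiable at some $\D$ while
\[
\eps_{\A'}(\D,n)>\alpha\,\eps+1/4 .
\]
\end{enumerate}
\end{theorem}

Part (a) with $\gamma=0$ matches Theorem~\ref{thm:oig}. With $\kappa=m$, it shows that both the factor $1$ and the blowup $m^2/\eta$ for OIG in Corollary~\ref{cor:original} are optimal. For a fixed factor $\alpha>1$, we claim optimality in $m$ and $\kappa$ only.

Part (b) also applies to tolerant certificates. Let $1/m\le\delta\le c_\alpha/(8\alpha)$ and $\kappa=1/(8\alpha\delta)$. By~\eqref{eq:stable}, the value $\eps'=\eps+1/(8\alpha)$ is $\delta$-tolerantly certifiable. Reaching error $\alpha\eps'+1/8$ therefore takes $\Omega_\alpha((m/\delta)\log(2\delta m))$ samples. In this range of $\delta$, the sample size in Theorem~\ref{thm:tolerant} is thus optimal up to constants whenever $\delta\ge m^{-1+\Omega(1)}$.

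The construction follows the plan of~\cite[Section 4]{DP26a}. Each hypothesis is unpredictable on its own large support, and different supports meet in few points. We realize this plan with polynomials of degree $d$, so that $d$ samples are needed to learn anything while intersections have size at most $2d$. A learner that knows the support fails only if the marginal leaves it or concentrates on $2d$ points. The main work is to detect such concentration stably. Finally, mixing this learner with random guessing scales down both its advantage and the certifier's sensitivity, which produces the factor $1/\eta$.

\subsection{Formal Proof of Theorem~\ref{thm:lower}}
For each $d\ge1$ and each $q=2^s>d+1$, create a separate block $\F_q^\times\times\{0,1\}^{s-1}$ of the domain. Identify $\F_q$ with $\{0,1\}^s$ by an $\F_2$-linear bijection. Write $\overline y$ for the first $s-1$ bits of $y\in\F_q$, and $y^\circ$ for its last bit. For each polynomial $P$ over $\F_q$ of degree at most $d$ with $P(0)=0$, define
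\[
S_P=\big\{\big(x,\overline{P(x)}\big):x\in\F_q^\times\big\},\qquad h_P\big(x,\overline{P(x)}\big)=P(x)^\circ ,
\]
and let $h_P=0$ off $S_P$. The class $\H$ consists of all $h_P$ from all blocks. Let $\D_P$ be uniform on $S_P$.

For $P'\ne P$ in the same block, a point of $S_P\cap S_{P'}$ requires the nonconstant polynomial $P-P'$ to take one of two fixed values. So $|S_P\cap S_{P'}|\le2d$. Hypotheses from other blocks vanish on $S_P$. Consequently,
\begin{equation}\label{eq:sparse}
\text{every $h\in\H$ other than $h_P$ equals $1$ on at most $2d$ points of $S_P$.}
\end{equation}

\begin{lemma}\label{lem:hard}
For every learner $\A'$, every block $(d,q)$ and every $n<d$, some $P$ in the block satisfies $\eps_{\A'}(\D_P,n)\ge\frac12\big(1-\frac d{q-1}\big)$.
\end{lemma}
\begin{proof}
Choose $P$ uniformly and use the target $h_P$. The values of $P$ at any $d$ distinct nonzero arguments are independent and uniform. With probability at least $1-n/(q-1)$, the first coordinate $x$ of the test point does not appear in training. In that case the label $P(x)^\circ$ is a fair bit independent of the training data and of $(x,\overline{P(x)})$. Averaging over $P$ proves the claim.
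\end{proof}

Our certifier uses the following statistic, constructed in Appendix~\ref{app:estimator}. Its mean counts points of probability at least $1/\beta$ with constant weight, and no point with weight above $2$.

\begin{lemma}\label{lem:estimator}
Let $\X$ be countable, $m\ge48$ and $1\le\kappa\le m$. There are a number $\beta\ge m\log_2(2m/\kappa)/K_2$, a polynomial $\phi$ with $\phi(0)=0$, and a function $Z:\X^m\to\mathbb R$ such that
\[
\tfrac12\min\{1,\beta w\}\le\phi(w)\le2\qquad(0\le w\le1),
\]
and, on a sample from any $\Q^m$,
\[
\E Z=\Phi(\Q):=\sum_x\Q[x]\,\phi(\Q[x]),\qquad \Var Z\le\frac{K_2}{\kappa}\,\Phi(\Q).
\]
Here $K_2\ge1$ is an absolute constant.
\end{lemma}

Certifiers must take values in $[0,1]$, so we will truncate. The next lemma, proved in Appendix~\ref{app:clip}, bounds the effect on the mean.

\begin{lemma}\label{lem:clip}
Let $\xi>0$ and $0<\theta\le1-2\xi$. Suppose $U$ has mean $\mu\ge0$ and variance at most $\xi^2\mu/4$. Let $\overline U$ be the point of $[-\xi,\theta+\xi]$ nearest to $U$. Then $\min\{\theta,\mu/2\}\le\E\overline U\le2\mu$.
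\end{lemma}

\begin{lemma}\label{lem:certify}
For each $\xi\in(0,1/48]$ there is $b_\xi>0$ with the following property. Suppose
\[
m\ge1/\xi,\qquad1\le\kappa\le m,\qquad0<\theta\le\min\{1-2\xi,\ b_\xi\kappa\},\qquad1\le d\le b_\xi\Lambda(m,\kappa)/\theta .
\]
Then, for all sufficiently large $q$ and every $P$ in block $(d,q)$, the number $(1-\theta)/2+12\xi\theta$ is $(m,\kappa)$-certifiable at $\D_P$.
\end{lemma}
\begin{proof}
Take $\beta,\phi,Z$ from Lemma~\ref{lem:estimator}, and set
\[
a=\frac{\xi^2}{16K_2},\qquad b_\xi=\frac{\xi a}{4K_2},\qquad\Gamma=\frac{a\kappa}{\theta}.
\]
The assumptions give $\Gamma\ge2$, $\theta/m\le a$ and $d\le\xi\Gamma\beta/4$. For a marginal $\Q$, write $o=\Q[\X\setminus S_P]$ and $\Phi=\Phi(\Q)$.

\emph{The learner.} Let $\A_0$ output $h_P$ if it fits the training data, and the zero function otherwise. It makes no errors on the target $h_P$. Consider another target $h$, and let $v=\Q[h\ne h_P]$. The output $h_P$ contributes $v(1-v)^m\le1/m\le\xi$ to the expected error. By~\eqref{eq:sparse}, the zero function has error at most $o+\Q[Y]$ for a set $Y$ of at most $2d$ points.

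Points of $Y$ with mass below $2/(\Gamma\beta)$ have total mass at most $4d/(\Gamma\beta)\le\xi$. Every other point of $Y$ satisfies $\Gamma\phi(\Q[x])\ge1$. Hence $\Q[Y]\le\xi+\Gamma\Phi$, and
\begin{equation}\label{eq:base}
\eps_{\A_0}(\Q,m)\le\min\{1,\ o+2\xi+\Gamma\Phi\}.
\end{equation}
Let $\A$ run $\A_0$ with probability $\theta$, and guess with a fair coin otherwise.

\emph{The certifier.} On a sample of size $m$, let $\hat o$ be the fraction of points outside $S_P$, and define
\[
U=2\theta(\hat o+2\xi+\Gamma Z),\qquad\C=\frac{1-\theta}2+\overline U .
\]
Since $\theta\le1-2\xi$, we have $\C\in[0,1]$. On samples of other sizes, set $\C=1$. The mean of $U$ is $\mu=2\theta(o+2\xi+\Gamma\Phi)$, and
\[
\Var U\le8\theta^2\Big(\frac om+\frac{\Gamma^2K_2\Phi}{\kappa}\Big)\le8\theta aK_2(o+\Gamma\Phi)\le4aK_2\mu=\frac{\xi^2\mu}4 .
\]
Thus Lemma~\ref{lem:clip} applies.

\emph{Soundness.} By~\eqref{eq:base},
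\[
\E\,\C\ge\frac{1-\theta}2+\min\{\theta,\mu/2\}\ge\frac{1-\theta}2+\theta\,\eps_{\A_0}(\Q,m)=\eps_\A(\Q,m).
\]

\emph{Stability.} Let $\tau=\dtv(\Q,\D_P)$, so that $o\le\tau$. Since $\phi$ is a polynomial vanishing at $0$, there is a finite $J$ with $\phi(w)\le Jw$ on $[0,1]$. Since also $0\le\phi\le2$,
\[
\Phi=\E_{x\sim\Q}\,\phi(\Q[x])\le\E_{x\sim\D_P}\,\phi(\Q[x])+2\tau\le\frac J{q-1}+2\tau .
\]
Take $q$ large enough that $\Gamma J/(q-1)\le\xi$. Then
\[
\E\overline U\le2\mu\le12\xi\theta+4\theta(1+2\Gamma)\tau\le12\xi\theta+10a\kappa\tau\le12\xi\theta+\kappa\tau .\qedhere
\]
\end{proof}

It remains to choose the parameters. In both parts take $d=n+1\le2n$. By Lemma~\ref{lem:hard}, choosing $q$ large brings the error of $\A'$ on some $\D_P$ arbitrarily close to $1/2$, or above it.

For (a), take $\xi=1/48$, $c=b_\xi/16$ and $\theta=8(\gamma+\eta)$. Lemma~\ref{lem:certify} certifies $\eps=1/2-\theta/4$, and $(1+\gamma)\eps+\eta\le1/2-\theta/8<1/2$.

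For (b), take $\xi=1/(100\alpha)$, $c_\alpha=\min\{\xi,b_\xi/2\}$ and $\theta=1-2\xi$. The certified value satisfies $\eps\le13\xi$, so $\alpha\eps+1/4\le0.38<1/2$.\hfill\qed

\section{General Losses and Few Labels}\label{sec:general}
Lemma~\ref{lem:transfer} does not involve labels, so it applies beyond binary classification. Let $\Y$ be any label set, let $\H\subseteq\Y^\X$, and let $\ell:\Y\times\Y\to[0,1]$ be a loss with $\ell(y,y)=0$. Write $\err(f,\mathcal P)$ for the expected loss of $f$ under a joint distribution $\mathcal P$. Redefine
\[
\eps_\A(\D,m)=\sup_{\mathcal P}\Big(\E_{S\sim\mathcal P^m}\err(\A(S),\mathcal P)-\inf_{h\in\H}\err(h,\mathcal P)\Big).
\]
In the \emph{realizable} setting $\mathcal P$ ranges over the distributions $\D_h$. In the \emph{agnostic} setting it ranges over all joint distributions with marginal $\D$. Certifiers still see only unlabeled data, and soundness and stability are defined as before.

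\begin{theorem}\label{thm:general}
In either setting, for all $1\le\kappa\le m$ and $n\ge1$, there is a learner that uses $m$ labeled and $n$ unlabeled samples and has the following guarantee. Whenever $\eps$ is $(m,\kappa)$-certifiable at $\D$, its expected excess loss on every admissible $\mathcal P$ with marginal $\D$ is at most $\eps+K\Lambda(m,\kappa)/n$.
\end{theorem}

The learner is a weighted version of the semi-supervised learner of~\cite{DP26b}, which runs an optimal distribution-fixed learner for the uniform distribution on a pool. For constant $\kappa$, the weights reduce the size of the pool from quadratic to $O(m\log(2m)/\eta)$. Lemma~\ref{lem:hard} holds even when all samples are labeled, so the total sample size is optimal.

\begin{proof}
For each finitely supported marginal $\Q$, fix a learner $\A_\Q$ with $\eps_{\A_\Q}(\Q,m)\le\inf_\A\eps_\A(\Q,m)+1/n$. Take $N=n$ and $W$ as in Lemma~\ref{lem:transfer}. On a test point $x$, proceed as follows.
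\begin{enumerate}[itemsep=0pt]
\item Generate $W$ and draws $I_0,\dots,I_m$. If $I_0\in\{I_1,\dots,I_m\}$, predict arbitrarily and stop.
\item Form a pool $X_1,\dots,X_n$ with $X_{I_0}=x$. Put a fresh labeled example $(X_i,Y_i)$ at each distinct position $i$ among $I_1,\dots,I_m$. Fill the other positions with fresh unlabeled samples.
\item Let $\Q=\sum_iW_i\Delta_{X_i}$. Train $\A_\Q$ on $((X_{I_j},Y_{I_j}))_{j=1}^m$ and predict at $x$.
\end{enumerate}

Compare this with an ideal experiment in which all $n$ pairs $(X_i,Y_i)$ are drawn from $\mathcal P$, independently of $W$ and the indices. In it, $\A_\Q$ is trained as in step 3 and tested on $(X_{I_0},Y_{I_0})$. Conditionally on $I_0\notin\{I_1,\dots,I_m\}$, the losses in the two experiments have the same law. By Lemma~\ref{lem:resample}(iv), the real expected loss exceeds the ideal one by at most $K_0\rho$.

In the ideal experiment, given $W$ and the labeled pool, the training and test examples are i.i.d.\ from $\widehat{\mathcal P}=\sum_iW_i\Delta_{(X_i,Y_i)}$. This distribution is admissible and has marginal $\Q$. If $\A$ is the certified learner, the ideal expected loss is therefore at most
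\[
\E\inf_h\err(h,\widehat{\mathcal P})+\E\,\eps_\A(\Q,m)+\frac1n\le\inf_h\err(h,\mathcal P)+\eps+K_1\kappa\rho+\frac1n .
\]
The inequality uses $\E\,\err(h,\widehat{\mathcal P})=\err(h,\mathcal P)$, soundness, and Lemma~\ref{lem:transfer}.
\end{proof}

\begin{remark}
The upper bounds use soundness only for finitely supported marginals on points drawn from $\D$. They use stability and tolerance only for mixtures of $\D$ with such marginals. They therefore remain valid when these requirements are imposed only on a distribution family containing those marginals and mixtures.
\end{remark}

\appendix
\section{Missing Proofs from Section~\ref{sec:upper}}
\subsection{Proof of Lemma~\ref{lem:resample}}\label{app:resample}
Set
\[
t=8m,\qquad\lambda_0=u=\frac{4t}N,\qquad\lambda_j=\frac{j^2}{4L}\quad(1\le j\le L).
\]
Then $uL=32\rho<0.001$, $u\le\lambda_1/2$, and $\sum_{j\ge1}1/\lambda_j\le7L$. Also $N\ge K_0$.

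\paragraph{Interpolation weights.}
Let $\omega_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$, with indices in $\{0,\dots,L\}$. Lagrange interpolation at $0$ gives
\begin{equation}\label{eq:moments}
\sum_{j=0}^L\omega_j\lambda_j^{k-1}=\id[k=1]\qquad(1\le k\le L+1).
\end{equation}
We have $1\le\omega_0\le(1-7uL)^{-1}$, so $\omega_0e^u\le2$. For $j\ge1$,
\[
\prod_{i\in[L]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2(L!)^2}{(L-j)!\,(L+j)!}=2\prod_{i=1}^j\Big(1-\frac{2i-1}{L+i}\Big)\le2e^{-j^2/(2L)}=2e^{-2\lambda_j}.
\]
The remaining factor in $|\omega_j|$ is $u/(\lambda_j-u)\le2u/\lambda_j$. Therefore
\begin{equation}\label{eq:weights}
|\omega_j|\le\frac{4u}{\lambda_j}e^{-2\lambda_j}\quad(j\ge1),\qquad\sum_{j\ge1}|\omega_j|e^{2\lambda_j}\le28uL .
\end{equation}

\paragraph{Two experiments.}
For each $j\in\{0,\dots,L\}$, independently create $\Poi(\nu_j)$ \emph{atoms} of weight $\lambda_j$, where
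\[
\nu_j=t\,|\omega_j|\,e^{\lambda_j}/\lambda_j .
\]
These belong to experiment $+$ if $\omega_j>0$, and to experiment $-$ otherwise. Each atom of weight $\lambda$ independently receives $\Poi(\lambda)$ balls. Experiment $-$ also receives $\Poi(t)$ \emph{free} balls. A \emph{cluster} is a single free ball, or the nonempty set of balls on one atom. In each experiment, list the balls in uniformly random order.

Let $M^\pm$ be the number of balls, and let $Y^\pm$ be the total weight of the atoms with $j\ge1$. Let $B$ be the number of atoms with $j=0$, all of which belong to experiment $+$.

We have $\nu_0=(N/4)\,\omega_0e^u\in[N/4,N/2]$. By~\eqref{eq:weights},
\[
\sum_{j\ge1}\nu_j\le64tuL^2\sum_{j\ge1}j^{-4}\le70\cdot\frac N4\,(uL)^2\le\frac N4 .
\]
Let $G$ be the event that $B\ge N/8$ and experiment $+$ has at most $N$ atoms. Poisson Chernoff bounds give $\P[G^c]\le2e^{-N/36}\le0.1$. Define
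\[
E^-=\{M^-\ge m\},\qquad E^+=G\cap\{M^+\ge m\}.
\]
The total weight is at least $8m$ in experiment $-$, counting $t$ for the free balls. On $G$, it is at least $Bu\ge4m$ in experiment $+$. Chebyshev's inequality gives $\P[\Poi(4m)<m]\le4/9$. Hence $\P[E^\pm]\ge1/2$.

Let $V$ list the atom weights of experiment $-$ divided by $t+Y^-$, conditioned on $E^-$. Let $W$ list those of experiment $+$ divided by $Bu+Y^+$, conditioned on $E^+$. In $W$, put the $B$ atoms of type $0$ first and pad with zeros to length $N$. The integer in the lemma is $B$ under the same conditioning.

Given the atoms and the number of balls, the successive balls are i.i.d.\ draws from the normalized weights, with free balls playing the role of $*$. The events $E^\pm$ depend only on the atoms and the number of balls. So, conditionally on $E^-$, the partition of the first $m$ balls into clusters has the law of the $V$-pattern. The same holds for $E^+$ and the $W$-pattern.

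\paragraph{Property (i).}
By Poisson thinning, the numbers of clusters of sizes $k=1,2,\dots$ in each experiment are independent Poisson variables. Atoms of type $j$ contribute
\[
\nu_je^{-\lambda_j}\lambda_j^k/k!=t\,|\omega_j|\,\lambda_j^{k-1}/k!
\]
to the $k$th mean. The free balls contribute $t\,\id[k=1]$. By~\eqref{eq:moments}, the means in the two experiments agree for all $k\le L+1$. Couple these counts to be equal. The expected number of larger clusters in both experiments together is
\[
t\sum_{j=0}^L|\omega_j|\sum_{k\ge L+2}\frac{\lambda_j^{k-1}}{k!}\le t\,2^{-L}\sum_{j=0}^L|\omega_j|\big(e^{2\lambda_j}-1\big)\le t\,2^{-L}(8u+28uL)\le36\,tuL\,2^{-L}.
\]
When all cluster counts agree, the random orders can be coupled to give identical partitions. Thus, outside an event of probability
\[
\zeta_0=36\,tuL\,2^{-L}+2e^{-N/36},
\]
the events $E^+$ and $E^-$ occur together or fail together, and in the former case the patterns agree. The two conditional laws are then within total variation distance $2\zeta_0/\P[E^-]\le4\zeta_0\le\zeta$.

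\paragraph{Properties (ii)--(iv).}
Before conditioning, \eqref{eq:weights} gives $\E Y^\pm\le\sum_{j\ge1}\nu_j\lambda_j\le28tuL$. Using $e^\lambda-1\le\lambda e^\lambda$, it also gives
\[
\ln\E e^{Y^-}\le\sum_{j\ge1}\nu_j(e^{\lambda_j}-1)\le t\sum_{j\ge1}|\omega_j|e^{2\lambda_j}\le28tuL .
\]
Conditioning on $E^\pm$ at most doubles the expectation of a nonnegative variable. Since $|V|\le Y^-/t$, we obtain
\[
\E|V|\le56uL,\qquad\P[|V|>\delta]\le2\exp(28tuL-\delta t).
\]
Substituting $t=8m$ and $uL=32\rho$ proves (ii).

On $E^+$ we have $1-BW_1=Y^+/(Bu+Y^+)\le2Y^+/t$. Hence $\E[1-BW_1]\le112uL$, which proves (iii).

Finally, $I_0>B$ has probability $\E[1-BW_1]$. Given $W$ and $I_0\le B$, the probability that $I_0$ is repeated is at most $mW_1\le8m/N$. The sum is at most $112uL+8\rho\le K_0\rho$, proving (iv).\hfill\qed

\section{Missing Proofs from Section~\ref{sec:lower}}
\subsection{Proof of Lemma~\ref{lem:estimator}}\label{app:estimator}
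Set
\[
k=\lfloor m/2\rfloor,\qquad L=\big\lceil\tfrac15\log_2(2m/\kappa)\big\rceil,\qquad\beta=L(k-L)/7 .
\]
Since $m\ge48$, we have $L\le k/2$ and $k\ge m/3$. Thus $\beta\ge Lk/14\ge m\log_2(2m/\kappa)/210$. Also $32^L\le64m/\kappa$. Define
\[
R(z)=\prod_{j=1}^L\Big(1-\frac z{j^2}\Big),\qquad\phi(w)=1-(1-w)^{k-L}R(\beta w).
\]

\paragraph{Bounds on $\phi$.}
We use Euler's products
\[
\prod_{j\ge1}\Big(1-\frac{s^2}{j^2}\Big)=\frac{\sin\pi s}{\pi s},\qquad\prod_{j\ge1}\Big(1+\frac{s^2}{j^2}\Big)=\frac{\sinh\pi s}{\pi s}\le e^{\pi s}\qquad(s>0).
\]
For $0\le z\le1$, clearly $0\le R(z)\le1-z$. Now let $z=s^2$ with $s\ge1$. If $s\le L/2$, then $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/4$ gives
\[
|R(z)|\le\frac1\pi\prod_{j>L}\Big(1-\frac z{j^2}\Big)^{-1}\le\frac1\pi e^{2z/L}.
\]
If $s>L/2$, then $|R(z)|\le\sinh(\pi s)/(\pi s)\le e^{\pi s}/\pi\le e^{7z/L}/\pi$. For $z=\beta w$ we also have $(1-w)^{k-L}\le e^{-7z/L}$.

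Consequently, $\beta w\le\phi(w)\le1$ when $\beta w\le1$, and $|\phi(w)-1|\le1/\pi$ when $\beta w\ge1$. This proves the required bounds, and $\phi(0)=0$.

\paragraph{An unbiased estimator.}
Write $R(\beta w)=\sum_{i=0}^Lr_iw^i$. Toss $k$ coins with heads probability $w$. Let $E_i$ be the event that the first $i$ tosses are heads and the last $k-L$ are tails, so that $\P[E_i]=w^i(1-w)^{k-L}$. Define
\[
b(j)=\sum_{i=0}^Lr_i\,\P[E_i\mid\text{exactly $j$ heads}],\qquad g(j)=1-b(j).
\]
These numbers do not depend on $w$, and $\E\,g(\Bin(k,w))=\phi(w)$. We have $b(0)=1$, and $b(j)=0$ for $j>L$. For $j\le L$, the conditional probability of $E_i$ is at most $(L/k)^i$. Since $\beta L/k\le L^2/7$,
\[
|b(j)|\le\sum_i|r_i|(L/k)^i=\prod_{i=1}^L\Big(1+\frac{\beta L}{k\,i^2}\Big)\le e^{\pi L/\sqrt7}\le4^L .
\]
With $A=2\cdot4^L$, it follows that
\[
|g(j)|\le A\,\id[j\ge1],\qquad|g(j+1)-g(j)|\le A\,\id[j\le L].
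\]

For a sample $x_1,\dots,x_m$, let $n_x$ count the occurrences of $x$ among the first $k$ points, and set
\[
Z=\frac1k\sum_{i=k+1}^{2k}g(n_{x_i}).
\]
Its conditional mean given the first $k$ points is $M=\sum_x\Q[x]\,g(n_x)$. Hence $\E Z=\Phi(\Q)$.

\paragraph{The variance.}
Let $\Psi=\sum_x\Q[x]\min\{1,k\Q[x]\}$. The lower bound on $\phi$ and $\beta\ge k/14$ give $\Psi\le28\,\Phi(\Q)$. The expected conditional variance of $Z$ is at most
\[
\frac1k\sum_x\Q[x]\,\E\,g(n_x)^2\le\frac{A^2\Psi}k .
\]
The Efron--Stein inequality~\cite[Section 3.1]{BLM13} states that $\Var M\le\sum_i\E(M-M_i)^2$ whenever $M$ is a square-integrable function of independent inputs and $M_i$ does not depend on the $i$th input. Obtain $M_i$ by deleting $x_i$ from the counts. Only the term $x=x_i$ changes, so
\[
\Var M\le kA^2\sum_x\Q[x]^3\ \P\big[\Bin(k-1,\Q[x])\le L\big].
\]
For $w\in[0,1]$,
\[
k^2w^2\,\P[\Bin(k-1,w)\le L]=\sum_{j=0}^L\frac{k(j+1)(j+2)}{k+1}\,\P[\Bin(k+1,w)=j+2]\le(L+2)^2 .
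\]
The left side is also at most $k^2w^2$, and hence at most $(L+2)^2\min\{1,kw\}$. Therefore $\Var M\le A^2(L+2)^2\Psi/k$. Adding the two contributions and using $1+(L+2)^2\le5\cdot2^L$ gives
\[
\Var Z\le\frac{20\cdot32^L\,\Psi}{k}\le\frac{1680\cdot32^L}{m}\,\Phi(\Q)\le\frac{1680\cdot64}{\kappa}\,\Phi(\Q).
\]
So $K_2=1680\cdot64$ suffices.\hfill\qed

\subsection{Proof of Lemma~\ref{lem:clip}}\label{app:clip}
We use the inequality $(y-r)_+\le y^2/(4r)$, valid for all real $y$ and $r>0$.

For the upper bound, $\overline U\le U+(\mu-U-\xi)_+$. Hence $\E\overline U\le\mu+\Var U/(4\xi)\le2\mu$.

For the lower bound, first suppose $\mu\le\theta+\xi/2$. Then $\overline U\ge U-(U-\mu-\xi/2)_+$, so $\E\overline U\ge\mu-\Var U/(2\xi)\ge\mu/2$.

Otherwise, put $b=\theta+\xi/4$ and $r=\mu-b>\xi/4$. Then $\mu/r\le1+4b/\xi\le4/\xi$. Since $\overline U\ge\min\{U,b\}=b-(\mu-U-r)_+$,
\[
\E\overline U\ge b-\frac{\xi^2\mu}{16r}\ge b-\frac\xi4=\theta .
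\tag*{\qed}
\]

\end{document}
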